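# On the number of coordinates needed to represent a shape

Claude

*Autonomous unpublished manuscript*

## SUMMARY

For fixed $m\geqslant2$, we determine to within $O(\log k)$ the least number of continuous real coordinates that distinguish the shapes of all configurations of $k$ labelled points in $\mathbb R^m$. It is $2mk-O(\log k)$, both for Kendall's shape space and for the space of reflection shapes. Below this range a representation fails grossly. It gives identical coordinates to two shapes at Riemannian distance at least $\arccos(1-2/m)$, and at the largest possible distance, $\pi/2$, if $m$ is even or reflections are ignored. For Kendall's space with $m$ odd, configurations of full rank do not account for the answer, since $(2m-1)k$ coordinates suffice for them. Thus three-dimensional shapes need about $6k$ coordinates, but only about $5k$ if flat configurations are excluded. The lower bounds come from a theorem of Borsuk–Ulam type, proved with Euler classes in Morava $E$-theory.

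*Some key words:* Borsuk–Ulam theorem; Embedding dimension; Extrinsic mean; Kendall's shape space; Reflection shape; Separating invariant.

## 1. Introduction

The shapes of $k$ labelled landmarks in $\mathbb R^m$ form a curved space, which has singularities when $m\geqslant3$ (Kendall, 1984). A convenient way to do statistics there is to map the whole space continuously and injectively into a Euclidean space, and to average, test and extract principal components in the image (Bhattacharya & Patrangenaru, 2003). Dryden et al. (2008) developed this approach for general $m$, representing a pre-shape $X$ by $X^\top X$. Their representation has two costs. It uses $k(k-1)/2$ coordinates, about $2\times10^9$ in their application, for a space of dimension less than $mk$. It also identifies a shape with its mirror image. They suggest restoring the distinction by a parity label, but for $k\geqslant m+2$ no such label is continuous, since any configuration of full rank can be deformed into its mirror image without losing rank.

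We ask how economical any continuous representation can be. General position gives one with fewer than $2mk$ coordinates, and Dym & Gortler (2022) give computable invariants that achieve this. They leave the optimal number open, and express the belief that it is only slightly less than twice the dimension. We prove this for the rotation and orthogonal groups in each fixed dimension $m\geqslant2$. We also show that tolerating approximation saves almost nothing. In three dimensions, about $6k$ coordinates are needed merely to separate shapes that are at least $70$ degrees apart, in a space where no distance exceeds $90$ degrees.

The planar case of the embedding problem is classical. Kendall's space is then a complex projective space, and the non-embedding theorem of Atiyah & Hirzebruch (1959) applies. Heinosaari et al. (2013) used such theorems in quantum tomography, and their constructions show that the logarithmic term cannot be removed when $m=2$. Xu (2015) obtained sharp bounds for linear measurements of real low-rank matrices of certain special sizes. For larger $m$, one can apply non-immersion theorems, such as those of Hiller & Stong (1981) and Walgenbach (2001), to the Grassmann and flag manifolds formed by shapes with prescribed singular values. For even $m$ our argument reduces to a $K$-theory calculation in that tradition. For Kendall's space with $m$ odd, which includes the main practical case, we show in §5·1 that none of these manifolds can give the right answer. The distortion of Euclidean embeddings, as opposed to their dimension, is studied by Blum-Smith et al. (2025).

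Our method descends from the use of complex cobordism on products of real projective spaces by Astey (1980) and Davis (1984, 2018), where similar estimates for binomial coefficients appear. We combine it with Drinfeld's (1974) ring of level structures. The additional ingredients for Kendall's space are a family of test configurations that passes through flat shapes, and an identity for formal groups that makes its Euler classes computable.

In summary, the paper settles the size of continuous Euclidean representations of shape, up to a logarithmic term, when the dimension is fixed and the number of landmarks is large.

## 2. Euclidean representations of shape space

Let $k>m$ and write $n=k-1$. After removing location and scale, a configuration is a point of the pre-shape sphere $\mathcal S_m^k=\{X\in\mathbb R^{m\times n}:\|X\|=1\}$, where $\|X\|^2=\mathrm{tr}(X^\top X)$. Put $\Sigma=\mathcal S_m^k/H$. This is Kendall's shape space if $H=SO(m)$, and the reflection shape space if $H=O(m)$. The Riemannian distance $\rho$ is given by
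$$\cos\rho(X,X')=\max_{g\in H}\mathrm{tr}(gXX'^\top),$$
and is at most $\pi/2$ when $m\geqslant2$.

**Definition 1.** *A representation with $d$ coordinates is a continuous map $F:\Sigma\to\mathbb R^d$. It is faithful if it is injective.*

No smoothness or algebraic form is assumed. We regard $F$ as an $H$-invariant function of the pre-shape. Define
$$\theta=\begin{cases}\arccos(1-2/m)&\text{if }H=SO(m)\text{ and }m\text{ is odd},\\ \pi/2&\text{otherwise}.\end{cases}$$

**Theorem 1.** *For each $m\geqslant2$ there is a constant $C_m$ such that the following hold for all $k>m$ and both choices of $H$.*

(i) *If $d\leqslant2mk-C_m\log k$, every representation with $d$ coordinates takes the same value at two shapes whose distance is at least $\theta$.*

(ii) *If $d\leqslant(2m-1)k-C_m\log k$, every representation with $d$ coordinates takes the same value at two shapes whose distance is $\pi/2$.*

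(iii) *There is a faithful representation with fewer than $2mk$ coordinates.*

Part (iii) is standard. Polynomial invariants identify $\Sigma$ with a compact semialgebraic set, hence a polyhedron, of dimension $h=mn-1-m(m-1)/2$, and such a polyhedron embeds in $\mathbb R^{2h+1}$. Parts (i) and (ii) are proved in §§3–4.

**Corollary 1.** *Let $F$ be as in Theorem 1(i). For any sample size, and any estimator of mean shape that uses the observations only through their values under $F$, there is a population concentrated at a single shape for which the expected error is at least $\theta/2$.*

*Proof.* The estimator has the same distribution under the point masses at the two shapes in Theorem 1(i). Apply the triangle inequality. □

This covers every mean obtained by averaging $F$ and projecting back to shape space.

*Remark 1.* The orbit space $\mathbb R^{m\times n}/H$ contains $\Sigma$. Hence the $2mn+1$ separating invariants of Dym & Gortler (2022) are optimal in number up to $O(\log n)$, among all continuous invariants.

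## 3. A coincidence theorem

In this section $m=1$ is allowed if $H=O(1)$. There are three cases:

(a) $m=2l$;

(b) $m=2l+1$ and $H=O(m)$;

(c) $m=2l+3$ and $H=SO(m)$.

Let $K\subset H$ consist of the block-diagonal matrices with $l$ blocks from $SO(2)$, followed in case (b) by $\pm1$ and in case (c) by a diagonal element of $SO(3)$.

Divide the rows of an $m\times n$ matrix into groups. The first $2l$ rows form $l$ consecutive pairs. In cases (b) and (c), row $2l+1$ is a group by itself. In case (c), the last two rows form one further group.

For $s\geqslant0$, let $\mathcal X$ be the set of $(U,Y,v)\in\mathbb R^{m\times n}\times\mathbb R^{m\times n}\times\mathbb R^s$ such that each group of rows of $U$ has norm one and $\|Y\|^2+\|v\|^2=1$. This is a product of spheres. The group $G=K\times\{\pm1\}$ acts on it by
$$(g,\epsilon)(U,Y,v)=(gU,\epsilon gY,\epsilon v),$$
and acts on $\mathbb R^d$ by multiplication by $\epsilon$.

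**Proposition 1.** *Let $B$ be a finite-dimensional real $G$-module with no nonzero fixed vector. There are constants $C$ and $n_0$, depending only on $m$, $H$ and $B$, such that, if $n\geqslant n_0$ and*
$$d\leqslant2mn+s-C\log n,\tag{1}$$
*then every continuous equivariant map $\mathcal X\to\mathbb R^d\oplus B$ has a zero.*

The proof is in §4. The role of $B$ is to impose side conditions. For a symmetric $m\times m$ matrix $A$, put $A^\circ=A-\int_KgAg^\top dg$. The map
$$(U,Y,v)\mapsto\{UY^\top,(UU^\top)^\circ,(YY^\top)^\circ\}$$
is equivariant into a module $B_0$ that does not depend on $n$ or $s$. This module has no nonzero fixed vector, because $(I,-1)$ acts as $-1$ on the first summand and the $K$-invariant part has been removed from the other two.

Let $\mathcal X_0$ be the zero set of this map. A symmetric matrix that commutes with $K$ is diagonal, with equal entries in each of the $l$ pairs. Hence, on $\mathcal X_0$, the rows $u_1,\dots,u_m,y_1,\dots,y_m$ of $U$ and $Y$ are mutually orthogonal. Their lengths $a_i=\|u_i\|$ and $b_i=\|y_i\|$ are $G$-invariant and constant within each of the $l$ pairs. All the $a_i$ are positive, except that in case (c) one of $a_{m-1}$ and $a_m$ may vanish.

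A continuous equivariant map $\Phi:\mathcal X_0\to\mathbb R^d$ extends equivariantly to $\mathcal X$, by Tietze's theorem and averaging over $G$. Therefore $\Phi$ has a zero whenever Proposition 1 applies with $B=B_0$.

*Proof of Theorem 1(i).* By enlarging $C_m$ we may assume that $n$ is large. Take $s=0$. On $\mathcal X_0$ put $\mu_i=\min(a_i,b_i)$. Put $c=0$ in cases (a) and (b), and in case (c) put
$$c=\max\Big\{0,\,-\prod_{i=1}^m(a_i-b_i)\Big\}.$$
Rescale the rows of $U$ and $Y$ by nonnegative factors, to obtain $U'$ and $Y'$ with
$$\|u_i'\|^2=\mu_i+c\,1(a_i>b_i),\qquad\|y_i'\|^2=\mu_i+c\,1(a_i<b_i).$$
The right-hand sides are continuous, because $c=0$ when $a_i=b_i$. They vanish when $u_i=0$ and when $y_i=0$, respectively. Thus $(U',Y')$ is a well-defined, continuous and equivariant function on $\mathcal X_0$.

The matrices $Z_\pm=U'\pm Y'$ both have squared norm $\lambda=2\sum\mu_i+mc$. We check that $\lambda>0$. If every $\mu_i$ is zero then, since $Y\neq0$, some $j$ has $b_j>0=a_j$. This can happen only in case (c). Then $a_i>0=b_i$ for all $i\neq j$, and so $c>0$.

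The map $\Phi=F(\lambda^{-1/2}Z_+)-F(\lambda^{-1/2}Z_-)$ is equivariant, so it has a zero. To find the distance between the two shapes, note that
$$Z_+Z_-^\top=c\,\mathrm{diag}\{\mathrm{sign}(a_i-b_i)\}.$$
If $c=0$, the distance is $\pi/2$. If $c>0$, we are in case (c), and the diagonal matrix is orthogonal with determinant $-1$. The largest trace of an orthogonal matrix with determinant $-1$ is $m-2$, so $\cos\rho=(m-2)c/\lambda\leqslant1-2/m$. □

*Proof of Theorem 1(ii).* By part (i), we may assume that $m$ is odd. Use case (a) with $m-1$ rows, $n-1$ columns and $s=n-1$. Add the side conditions $Uv=Yv=0$. This is permitted because $K$ fixes no nonzero vector of $\mathbb R^{m-1}$. Call the resulting set $\mathcal X_1$. Condition (1) now reads $d\leqslant(2m-1)(n-1)-C\log(n-1)$.

With $U'$ and $Y'$ as above, put
$$Z_\pm=\begin{pmatrix}U'\pm Y'&0\\ \pm v^\top&\|v\|\end{pmatrix}.$$
These $m\times n$ matrices have equal nonzero norms and satisfy $Z_+Z_-^\top=0$. The difference between the values of $F$ at their shapes is equivariant, so it has a zero on $\mathcal X_1$. □

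## 4. Proof of the coincidence theorem

### 4·1. *Euler classes*

Write $G=SO(2)^l\times(\mathbb Z/2)^r$, where $r=1,2,3$ in cases (a), (b), (c) respectively. Then $\mathcal X$ is a product of $q=l+r$ spheres.

Let $E$ be Morava $E$-theory of height $r$ with residue field $\mathbb F_2$. We use the following facts (Rezk, 1998; Hopkins et al., 2000, §5).

The theory is multiplicative, complex oriented and 2-periodic. Its coefficient rings are $E^0=\mathbb Z_2[[\xi_1,\dots,\xi_{r-1}]]$, where $\mathbb Z_2$ denotes the 2-adic integers, and $E^1=0$. Complex vector bundles have Euler classes in degree zero, and Gysin sequences. The Euler class of a tensor product of line bundles is given by a formal group law, written $\oplus$. The series $T\oplus T$ is a unit times a monic polynomial $\psi(T)$ of degree $2^r$, which is congruent to $T^{2^r}$ modulo the maximal ideal. Finally, the classifying space $BG$ has $E^1(BG)=0$ and
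$$S=E^0(BG)=E^0[[w_1,\dots,w_l,x_1,\dots,x_r]]/(\psi(x_1),\dots,\psi(x_r)),$$
where $w_j$ and $x_i$ are the Euler classes of the standard characters of the factors of $G$.

For a character $a$ of $(\mathbb Z/2)^r$, let $x_a\in S$ be its Euler class. Let $R$ be the quotient of $S$ by the coefficients of
$$\psi(T)-\prod_a(T-x_a).\tag{2}$$
This is a power series ring in the $w_j$ over the ring of level-2 structures. By Drinfeld (1974, Proposition 4.3), see also Strickland (1997), $R$ is a complete regular local ring of dimension $q$ and characteristic zero, with maximal ideal $\mathfrak m=(w_1,\dots,w_l,x_1,\dots,x_r)$.

In particular, $R$ is a domain, and every system of parameters is a regular sequence in any order. The function $\mathrm{ord}(y)=\max\{j:y\in\mathfrak m^j\}$ is finite on nonzero elements and additive on products. We keep the same symbols for elements of $S$ and their images in $R$, and record three consequences.

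First, the coefficient of $T$ in (2) shows that, in $R$,
$$2=\text{unit}\times\prod_{a\text{ nontrivial}}x_a.\tag{3}$$

Secondly, the $x_a$ are distinct modulo $\mathfrak m^2$, so their Vandermonde determinant $\Delta\in S$ is nonzero in $R$. The polynomial (2) has degree less than $2^r$ and vanishes in $S$ at every $x_a$. By Cramer's rule, $\Delta$ annihilates its coefficients, and hence the kernel of $S\to R$.

Thirdly, every nontrivial character of $G$ has nonzero Euler class in $R$. If it is nontrivial on $(\mathbb Z/2)^r$, this is seen by setting the $w_j$ to zero. Otherwise its Euler class is a power series in the $w_j$ whose linear term has integer coefficients, not all zero.

For a $G$-space $X$, write $E_G^*(X)=E^*(EG\times_GX)$.

**Lemma 1.** *Let $X_q$ be the product of the unit spheres of $q$ complex $G$-modules, whose Euler classes $e_1,\dots,e_q$ form a regular sequence in $R$. If $\sigma\in S$ vanishes in $E_G^0(X_q)$, then $\Delta^{3^{q-1}}\sigma\in(e_1,\dots,e_q)R$.*

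*Proof.* Let $X_j$ be the product of the first $j$ spheres. Put $A_j^*=E_G^*(X_j)$ and $S_j=S/(e_1,\dots,e_j)$, and let $\iota_j:S_j\to A_j^0$ be the natural map. We show by induction that $\Delta^{c_j}$, where $c_j=(3^j-1)/2$, annihilates $\ker\iota_j$, $\mathrm{coker}\,\iota_j$ and $A_j^1$. All three vanish for $j=0$.

Write $e=e_{j+1}$ and $c=c_j$. The Gysin sequence gives exact sequences of $S$-modules
$$0\to A_j^i/eA_j^i\to A_{j+1}^i\to\ker(e\mid A_j^{1-i})\to0\qquad(i=0,1).\tag{4}$$
If $\iota_j(y)=ey'$, write $\Delta^cy'=\iota_j(y'')$. Then $\Delta^c(\Delta^cy-ey'')=0$ in $S_j$. Thus $\Delta^{2c}$ annihilates $\ker\iota_{j+1}$. By (4) with $i=0$, it also annihilates $\mathrm{coker}\,\iota_{j+1}$.

Suppose that $y\in S$ and $ey\in(e_1,\dots,e_j)$. By regularity in $R$, the element $y$ lies in the sum of $(e_1,\dots,e_j)$ and the kernel of $S\to R$. Hence $\Delta$ annihilates $\ker(e\mid S_j)$.

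Now let $y'\in A_j^0$ satisfy $ey'=0$, and write $\Delta^cy'=\iota_j(y)$. Then $e\Delta^cy=0$, so $\Delta^{c+1}y=0$ and $\Delta^{2c+1}y'=0$. By (4) with $i=1$, $\Delta^{3c+1}$ annihilates $A_{j+1}^1$. This completes the induction.

The last step shows that $\Delta^{2c_{q-1}}$ annihilates $\ker\iota_q$, and $2c_{q-1}<3^{q-1}$. □

### 4·2. *Reduction to integer polynomials*

By restricting to a subspace, assume that $n=2N$ and $s=2s'$. Each of the $l$ pairs of rows is then a vector in $\mathbb C^{2N}$, on which its circle acts by scalars. Every other row is a vector in $\mathbb C^N$, and $v\in\mathbb C^{s'}$. Thus $\mathcal X$ is a product of spheres of complex $G$-modules.

Let $z$ be the Euler class of the character $\epsilon$. Put $\kappa_j=2$ for $j\leqslant l$ and $\kappa_j=1$ for $l<j<q$. Define the integer polynomial
$$f=\prod_{j=1}^l(z-t_j)^2\times\begin{cases}1&\text{in case (a)},\\ z-t_{l+1}&\text{in case (b)},\\ (z-t_{l+1})\{z(z-t_{l+1})-t_{l+2}\}&\text{in case (c)}.\end{cases}$$
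Give $t_{l+2}$ degree two and all other variables degree one. Then $f$ is monic in $z$ and homogeneous of degree $m$, and $\sum_j\kappa_j\deg t_j=m$.

**Lemma 2.** *There are elements $t_j\in\mathfrak m^{\deg t_j}$ such that $t_1,\dots,t_{q-1},z$ is a system of parameters of $R$, and the Euler classes of the spheres of $\mathcal X$ are, up to units,*
$$t_1^{\kappa_1N},\ \dots,\ t_{q-1}^{\kappa_{q-1}N},\ z^{s'}f^N.\tag{5}$$

*Proof.* Take $t_j=w_j$ for $j\leqslant l$. In cases (b) and (c), let $t=t_{l+1}$ be the Euler class of the sign character of row $2l+1$. The series $T\oplus z$ is congruent to $T$ modulo $\mathfrak m$ and vanishes at $T=z$. By Weierstrass preparation it is a unit times $z-T$. This proves the lemma in cases (a) and (b).

In case (c), let $x$ and $x'$ be the Euler classes of the sign characters of the last two rows. These rows contribute $(xx')^N$ for $U$, and a unit times $\{(z-x)(z-x')\}^N$ for $Y$. The three signs have product one, so $x\oplus t=x'$ and $x'\oplus t=x$. The series $T(T\oplus t)-xx'$ therefore vanishes at the distinct points $x$ and $x'$. It is congruent to $T^2$ modulo $\mathfrak m$, and so
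$$T(T\oplus t)-xx'=\text{unit}\times(T-x)(T-x').$$
Put $T=z$, write $z\oplus t=\eta(z-t)$ with $\eta$ a unit, and set $t_{l+2}=xx'/\eta$. This gives (5). Modulo $w_1,\dots,w_l,t,z$, the element $x$ generates the maximal ideal and $t_{l+2}$ is a unit times $x^2$. Hence we have a system of parameters. □

Since $f\equiv z^m$ modulo the $t_j$, the sequence (5) is also a system of parameters, and Lemma 1 applies to it.

Suppose that an equivariant map $\mathcal X\to\mathbb R^d\oplus B$ has no zero. Its target lies in $\mathbb C^{\lceil d/2\rceil}\oplus(B\otimes\mathbb C)$, so the Euler class $z^{\lceil d/2\rceil}e(B\otimes\mathbb C)$ vanishes in $E_G^0(\mathcal X)$. By Lemma 1,
$$\delta z^{\lceil d/2\rceil}\in(t_1^{\kappa_1N},\dots,t_{q-1}^{\kappa_{q-1}N},z^{s'}f^N),\qquad\delta=\Delta^{3^{q-1}}e(B\otimes\mathbb C).\tag{6}$$
The module $B\otimes\mathbb C$ is a sum of nontrivial characters. Thus $\delta$ is a nonzero element of $R$, and it does not depend on $n$, $s$ or $d$. It remains to show that (6) forces $d$ to be large.

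### 4·3. *A dominant coefficient*

Write $\nu_2$ for the exponent of 2 in an integer. Let $\langle I,J\rangle=\binom{I+J-1}{J}$, the coefficient of $T^J$ in $(1-T)^{-I}$.

**Lemma 3.** *Let $I$ and $J$ be positive odd multiples of $2^\tau$, where $\tau\geqslant1$, and let $|i|+|j|<2^\tau$. Then $\nu_2\langle I+i,J+j\rangle\geqslant\nu_2\langle I,J\rangle$, with strict inequality if $i=0\neq j$. Also $\nu_2\langle I,J\rangle\leqslant\log_2(I+J)$.*

*Proof.* By Kummer's theorem, $\nu_2\binom{x+y}{y}$ counts the $e\geqslant1$ for which the residues of $x$ and $y$ modulo $2^e$ have sum at least $2^e$. This gives the last assertion.

For $(x,y)=(I-1,J)$, no $e\leqslant\tau$ is counted. For $e>\tau$, the residues $I_e$ and $J_e$ of $I$ and $J$ are multiples of $2^\tau$ in $[2^\tau,2^e-2^\tau]$. The residues of $I-1+i$ and $J+j$ are therefore $I_e-1+i$ and $J_e+j$. If $e$ is counted for $(I-1,J)$, then $I_e+J_e\geqslant2^e+2^\tau$, so it is still counted after the perturbation. If $i=0\neq j$, then $e=\tau$ is counted as well. □

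Let $M$ be a positive odd multiple of $2^\tau$. Treating $t_j$ and $z$ as indeterminates, expand
$$f^{-M}=\sum_\alpha c_\alpha t^\alpha z^{-mM-\deg\alpha},\qquad\deg\alpha=\sum_j\alpha_j\deg t_j.$$
The binomial series gives
$$c_\alpha=\prod_{j=1}^l\langle2M,\alpha_j\rangle\times\begin{cases}1&\text{in case (a)},\\ \langle M,\alpha_{l+1}\rangle&\text{in case (b)},\\ \langle M,\alpha_{l+2}\rangle\langle2M+\alpha_{l+2},\alpha_{l+1}\rangle&\text{in case (c)}.\end{cases}\tag{7}$$
Put $\alpha^0_j=\kappa_jM$, so that $\deg\alpha^0=mM$, and put $\nu=\nu_2(c_{\alpha^0})$. By Lemma 3, $\nu\leqslant m\log_2(4M)$ and
$$\nu_2(c_{\alpha^0+\beta})>\nu\quad\text{if }\beta\neq0\text{ and }\max_j|\beta_j|<2^{\tau-1}.\tag{8}$$
Indeed, no factor in (7) loses valuation, and at least one gains. In case (c), the first of the two final factors gains if $\beta_{l+2}\neq0$, and the second gains if $\beta_{l+2}=0\neq\beta_{l+1}$.

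**Lemma 4.** *Suppose that an integer $W$ satisfies $W>\mathrm{ord}(2^\nu\delta)$, $2mW\leqslant2^\tau$ and $M+W\leqslant N$. Then, with $Q=2mM-W$,*
$$\delta z^Q\notin(t_1^{\kappa_1N},\dots,t_{q-1}^{\kappa_{q-1}N},f^N)R.$$

*Proof.* We first recall a property of regular sequences. If $\mathfrak b$ is a monomial ideal of $P=\mathbb Z[t,z]$ and $\omega$ is a monomial, then
$$(\mathfrak bR:\omega)=(\mathfrak b:\omega)R.\tag{9}$$
To see this, note that $P/(\mathfrak b,\omega)$ has a finite filtration whose factors are quotients of $P$ by subsets of the variables. Every such subset is a regular sequence in $R$, so $\mathrm{Tor}_1^P\{P/(\mathfrak b,\omega),R\}=0$. Hence multiplication by $\omega$, from $P/(\mathfrak b:\omega)$ to $P/\mathfrak b$, remains injective after tensoring with $R$.

Suppose that the lemma is false. Put $A_j=\alpha_j^0+W\leqslant\kappa_jN$ and $L=mM+\deg A$, and let
$$\Theta=\sum_{\alpha:\ \alpha_j<A_j\text{ for all }j}c_\alpha t^\alpha z^{\deg A-\deg\alpha}.$$
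Then $f^M\Theta\equiv z^L$ modulo the $t_j^{A_j}$. Since $M\leqslant N$, multiplication by $\Theta$ gives
$$\delta z^Q\Theta\in\mathfrak c=(t_1^{A_1},\dots,t_{q-1}^{A_{q-1}},z^L).$$

In the term of $z^Q\Theta$ with $\alpha=\alpha^0+\beta$, the exponent of $z$ is $L-W-\deg\beta$. That term lies in $\mathfrak c$ unless $\deg\beta>-W$. As all $\beta_j<W$ and $\sum_j\deg t_j\leqslant m$, the remaining terms have $|\beta_j|<mW\leqslant2^{\tau-1}$ for every $j$. By (8),
$$z^Q\Theta\equiv2^\nu(u\omega+2\Omega)\pmod{\mathfrak c},\qquad\omega=t^{\alpha^0}z^{L-W},$$
where $u$ is an odd integer and $\Omega$ is an integer combination of monomials of the same degree as $\omega$.

Let $\mathfrak a_i\subset R$ be generated by the monomials in $t$ and $z$ of degree at least $i$. Then $\mathfrak a_i\subset\mathfrak m^i$. Also $2\in\mathfrak a_1$, because $z$ divides 2 by (3). The element $\gamma=2^\nu\delta$ has order less than $W$, so $\gamma\in\mathfrak a_i\setminus\mathfrak a_{i+1}$ for some $i<W$.

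From $\gamma(u\omega+2\Omega)\in\mathfrak c$ we obtain $\gamma\omega\in\mathfrak c+\mathfrak a_{i+1+\deg\omega}$. By (9),
$$\gamma\in(t_1^W,\dots,t_{q-1}^W,z^W)+\mathfrak a_{i+1}=\mathfrak a_{i+1},$$
which is a contradiction. □

*Proof of Proposition 1.* Take
$$W=1+\mathrm{ord}(\delta)+\mathrm{ord}(2)\lceil m\log_2(4N)\rceil.$$
Let $\tau$ be least with $2^\tau\geqslant2mW$, and let $M$ be the largest odd multiple of $2^\tau$ not exceeding $N-W$. For large $N$ we have $M>0$ and $N-M=O(\log N)$. Lemma 4 applies, with $Q=2mN-O(\log N)$.

Suppose that there is a map without zeros and that $d\leqslant2Q+s$. Then (6) holds with exponent $Q+s'$. The element $z$ is not a zero divisor modulo the $t_j^{\kappa_jN}$, so we may cancel $z^{s'}$, contradicting Lemma 4. A zero therefore exists whenever $d\leqslant2Q+s=2mn+s-O(\log n)$. □

## 5. Comparisons

### 5·1. *Shapes of full rank*

In case (c) we allowed one row of $U$ to vanish, so the test family passes through flat configurations. The next result shows that they are indispensable.

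**Theorem 2.** *Let $m\geqslant3$ be odd and $H=SO(m)$. The least $d$ for which the shapes of rank $m$ admit a continuous injection into $\mathbb R^d$ lies between $(2m-1)k-C_m\log k$ and $(2m-1)(k-1)$, for a suitable constant $C_m$.*

*Proof.* For the lower bound, use $\mathcal X_1$ from the proof of Theorem 1(ii), and put
$$\tilde U=\begin{pmatrix}U&0\\0&1\end{pmatrix},\qquad\tilde Y=\begin{pmatrix}Y&0\\v^\top&0\end{pmatrix}.$$
The matrices $\tilde U\pm\tilde Y$ have rank $m$ and equal norms. Suppose that $\tilde U+\tilde Y=g(\tilde U-\tilde Y)$. Multiplication on the right by $\tilde U^\top$ gives $\tilde U\tilde U^\top=g\tilde U\tilde U^\top$. Hence $g=I$ and $\tilde Y=0$, which is false. The two shapes are thus always distinct, and Proposition 1 gives the bound.

For the upper bound let $d=(2m-1)n$. Let $\mathcal K$ be the set of $m\times n$ matrices with all singular values in $[1,2]$. The map $X\mapsto X+(XX^\top)^{-1/2}X$ injects the shapes of rank $m$ into the compact polyhedron $\mathcal P=\mathcal K/SO(m)$, of dimension less than $mn$. It suffices to embed $\mathcal P$.

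Let $\mathcal P'$ be the quotient of $\mathcal K$ by $SO(m)\cap\{O(m-1)\times O(1)\}$. Then $\mathcal P'\to\mathcal P$ is a bundle with fibre $\mathbb{RP}^{m-1}$. By treating the last row as a fibre coordinate, we see that $\mathcal P'$ lies in a vector bundle of rank $n$ over the manifold of full-rank $(m-1)\times n$ matrices modulo $O(m-1)$. This manifold has dimension $b\leqslant(m-1)n$, and so it embeds smoothly in $\mathbb R^d$. Its normal bundle has rank $d-b\geqslant n+b$, and therefore contains every vector bundle of rank $n$. A tubular neighbourhood now embeds $\mathcal P'$ in $\mathbb R^d$.

Let $\mathcal C$ be the space of unordered pairs of distinct points of $\mathcal P$, and let $\Lambda$ be the line bundle associated with its double cover by ordered pairs. The space $\mathcal C$ has the homotopy type of a finite complex of dimension less than $2mn$. Let $\mathcal C'$ consist of the unordered pairs in $\mathcal P'$ with distinct images in $\mathcal P$. Differences of embedded points give a nowhere-zero section of the pull-back of $\Lambda^{\oplus d}$ to $\mathcal C'$, so the stable cohomotopy Euler class of that pull-back vanishes.

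We finish with three standard theorems.

1. The fibre $\mathbb{RP}^{m-1}\times\mathbb{RP}^{m-1}$ of $\mathcal C'\to\mathcal C$ has Euler characteristic one, because $m$ is odd. The fibrewise transfer of Becker & Gottlieb (1975), followed by the projection, thus has degree one on each fibre and is a fibrewise stable equivalence. Pull-back is therefore injective on twisted stable cohomotopy, and the Euler class of $\Lambda^{\oplus d}$ vanishes on $\mathcal C$.
2. Over a finite complex of dimension less than $2d-2$, a bundle of rank $d$ whose stable cohomotopy Euler class vanishes has a nowhere-zero section (Crabb & James, 1998, Part II). This gives an antisymmetric map from the ordered pairs of distinct points of $\mathcal P$ to $S^{d-1}$.
3. A compact polyhedron admitting such a map embeds in $\mathbb R^d$ provided that $2d\geqslant3(\dim\mathcal P+1)$ (Weber, 1967).

Both dimension conditions hold for $d=(2m-1)n$. □

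### 5·2. *Concentrated data*

Near a shape of full rank, the $h<mk$ Procrustes tangent coordinates are faithful. The same is true at rank $m-1$ in Kendall's space. Near any other shape, concentration of the data gives only a partial saving.

**Theorem 3.** *Let $X_0$ have rank $m_0$, where $1\leqslant m_0\leqslant m-2$ if $H=SO(m)$ and $1\leqslant m_0\leqslant m-1$ if $H=O(m)$. The least $d$ for which some neighbourhood of the shape of $X_0$ admits a continuous injection into $\mathbb R^d$ lies between $(2m-m_0)k-C_m\log k$ and $(2m-m_0)k$, for a suitable constant $C_m$.*

*Proof.* Put $m'=m-m_0$ and $n'=n-m_0$. The stabilizer $H'$ of $X_0$ is $SO(m')$ or $O(m')$. The normal space to the orbit in the pre-shape sphere consists of the $Y$ for which $YX_0^\top$ is symmetric with trace zero. Taking $X_0$ diagonal, the slice theorem identifies a neighbourhood of its shape with a neighbourhood of the origin in
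$$\mathbb R^s\times(\mathbb R^{m'\times n'}/H'),\qquad s=m_0n-m_0(m_0-1)/2-1.$$
The second factor is the cone over a compact polyhedron of dimension less than $m'n'$, so it injects into $\mathbb R^{2m'n'}$. This gives the upper bound.

Suppose that $F$ is continuous and injective near the origin. Form $\mathcal X_0$ with parameters $m',n',s$, and for small $\eta>0$ put
$$\Phi=F\{\eta v,\eta(U+Y)\}-F\{-\eta v,\eta(U-Y)\}.$$
At a zero of $\Phi$ we would have $v=0$ and $U+Y=g(U-Y)$ for some $g\in H'$. Then $UU^\top=gUU^\top$. Either $U$ has full rank, or it has rank $m'-1$ and $g$ is a rotation. In both cases $g=I$, so $Y=0$, contrary to $\|Y\|^2+\|v\|^2=1$. Thus $\Phi$ has no zero, and Proposition 1 gives the lower bound. □

### 5·3. *Discussion*

In Kendall's space for $m=3$, the number of coordinates required is, to leading order, $3k$ near a noncollinear shape, $5k$ near a collinear shape, $5k$ for all nonplanar shapes together, and $6k$ for all shapes. In particular, near the collinear shapes, where Dryden et al. (2008) found their mean and the Procrustes means to differ most, no system of about $3k$ continuous coordinates is faithful when $k$ is large.

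These are worst-case statements about continuous maps. They do not restrict a representation that need only separate a given finite sample, or almost all shapes. One case of the approximate problem also remains open. For Kendall's space with $m$ odd, suppose that only pairs at distance at least $\theta'$ must be separated, where $\arccos(1-2/m)<\theta'\leqslant\pi/2$. Theorem 1 then places the number of coordinates between $(2m-1)k-O(\log k)$ and $2mk$, but does not determine its leading term.

## 6. Application

The proof gives explicit bounds. The brain surfaces studied by Dryden et al. (2008) have $m=3$ and $k=62501$. For Kendall's space we are in case (c), with $q=r=3$ and $N=31250$.

Here $\mathrm{ord}(2)=7$ and $\mathrm{ord}(\Delta)=28$. The module $B_0$ is a sum of 15 sign characters, so $\mathrm{ord}(\delta)=9\times28+15=267$. Take $\tau=11$ and $M=15\times2^{11}$. Then
$$\nu=\nu_2\langle M,M\rangle+\nu_2\langle3M,M\rangle=3+2=5,$$
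and Lemma 4 holds with $W=303$ and $Q=184017$.

Consequently, every continuous representation of this shape space with at most $368034$ coordinates identifies two shapes at distance at least $\arccos(1/3)\approx1{\cdot}23$. A faithful representation exists with $2h+1=374993$ coordinates, so the optimal number is determined to within 2%. By Theorem 2, $312500$ coordinates suffice for the nonplanar shapes.
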